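# A short proof of the error asymptotics for stratified Monte Carlo quadrature of random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abramowicz and Seleznjev found the exact asymptotics of the mean squared error of stratified Monte Carlo quadrature for locally stationary random fields. We give a short proof of their theorem. The error is written as a single expectation, and its integrand is compared pointwise with a random variable whose mean is exactly the asserted expression. This also gives a two-sided bound for a finite number of observations. The same representation handles discontinuous grid densities and fields with an isolated singularity.

## 1 Introduction

Let $X(\mathbf t)$, $\mathbf t\in[0,1]^d$, be a quadratic mean (q.m.) continuous random field whose integral is to be estimated from $N$ observations. The stratified Monte Carlo quadrature (sMCQ) of Haber (1966) takes one uniformly distributed observation in each cell of a grid. Abramowicz and Seleznjev (2011b), cited below as [AS], determined its asymptotic mean squared error (MSE) for fields that are locally stationary in a sense going back to Berman (1974). Their grids are products of the regular designs of Sacks and Ylvisaker (1966). We reprove this result, Theorem 1 of [AS], in its full generality.

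The only earlier proof known to us is that of [AS], which follows the scheme of Abramowicz and Seleznjev (2011a). It writes the MSE as a sum over the strata and then makes four asymptotic passages. The local coefficients of the field are frozen at a vertex of each stratum. Points supplied by the mean value theorem are moved to that vertex, first in a shape factor and then in the volume. Finally, Riemann sums are replaced by integrals. We start from the same variance formula, but freeze everything at one *uniformly distributed* point, which also selects the stratum. The frozen expression then has the required mean for every $N$. One pointwise comparison suffices, and neither mean value points nor Riemann sums occur.

The variance formula for stratified sampling is classical. Stratified designs for random fields are treated by Schoenfelder and Cambanis (1982), and the form of the variance with two points in a stratum appears, e.g., in Barabesi et al. (2012). For the asymptotics with smooth deterministic integrands, see He and Zhu (2017) on uniform grids and Étoré et al. (2008) on grids generated by densities. Regarding the size of a cell as a function of a point in it, and working under the integral sign, is an idea familiar from quantization theory; see Na and Neuhoff (1995). Our contribution is to combine this idea with the two-point form of the variance. No result of these papers is assumed in the proofs.

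After fixing notation, we state the theorem and two extensions in Section 2. Section 3 illustrates them by explicit calculations. The proofs are in Section 4, where the proof of Theorem 1 comes first and can be read on its own.

### 1.1 Basic notation

Put $\mathcal D:=[0,1]^d$. We write $\|\cdot\|$ for the Euclidean norm, $|S|$ for the volume of a set $S$, and $*$ for the coordinatewise product. We take a jointly measurable version of the q.m. continuous field $X$, so that almost all paths are square integrable, and set
$$
I(X):=\int_{\mathcal D}X(\mathbf t)\,d\mathbf t,\qquad d_X(\mathbf s,\mathbf t):=\mathrm E\,(X(\mathbf s)-X(\mathbf t))^2 .
$$

A vector $\mathbf l=(l_1,\dots,l_k)$ of positive integers with sum $d$ splits each $\mathbf t\in\mathbb R^d$ into consecutive blocks $\mathbf t^j\in\mathbb R^{l_j}$. Let $0<\alpha_j<2$, and let $c_j$ be positive continuous functions on $\mathcal D$, $j=1,\dots,k$. The field is *locally stationary*, written $X\in\mathcal B^{\boldsymbol\alpha}_{\mathbf l}(\mathcal D,c(\cdot))$, if
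$$
\frac{d_X(\mathbf s,\mathbf t)}{\sum_{j=1}^k c_j(\mathbf t)\|\mathbf s^j-\mathbf t^j\|^{\alpha_j}}\to1\quad\text{as }\mathbf s-\mathbf t\to\mathbf 0,\ \text{uniformly in }\mathbf t. \tag{1}
$$
The permutation symmetry of the $c_j$ assumed in [AS] will not be needed.

Let $h_1,\dots,h_k$ be positive continuous probability densities on $[0,1]$. Let $\pi(N)=(n_1,\dots,n_k)$ be positive integers with $\prod_j n_j^{l_j}=N$, each tending to infinity with $N$, at arbitrary relative rates. If coordinate $m$ belongs to block $j$, put $h_m^*:=h_j$ and $n_m^*:=n_j$. Cut the $m$-th axis into $n_m^*$ closed intervals, over each of which $h_m^*$ has integral $1/n_m^*$. The resulting grids $T_N$ form a *cross regular sequence*, denoted by $cRS(h,\pi,\mathbf l)$. The cells $\mathcal D_1,\dots,\mathcal D_N$ of $T_N$ are the *strata*.

The sMCQ and its MSE are
$$
I_N(X,T_N):=\sum_{i=1}^N|\mathcal D_i|\,X(\boldsymbol\eta_i),\qquad e_N^2:=\mathrm E\,\big(I(X)-I_N(X,T_N)\big)^2,
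$$
where $\boldsymbol\eta_i$ is uniform in $\mathcal D_i$, and $X,\boldsymbol\eta_1,\dots,\boldsymbol\eta_N$ are independent.

Two nonnegative numbers *agree within a factor* $\lambda$ if each is at most $\lambda$ times the other.

## 2 Results

For $\mathbf u\in(0,\infty)^m$, let
$$
b_{\beta,m}(\mathbf u):=\frac12\int_{[0,1]^m}\int_{[0,1]^m}\|\mathbf u*(\mathbf x-\mathbf y)\|^\beta\,d\mathbf x\,d\mathbf y .
$$
Let $D_j(\mathbf t^j)$ be the vector with entries $1/h_j(t_m)$, where $m$ runs through block $j$, and define
$$
v_j:=\int_{\mathcal D}c_j(\mathbf t)\,b_{\alpha_j,l_j}(D_j(\mathbf t^j))\prod_{m=1}^d h_m^*(t_m)^{-1}\,d\mathbf t,\qquad A_N:=\frac1N\sum_{j=1}^k\frac{v_j}{n_j^{\alpha_j}}. \tag{2}
$$
The integrands are positive and bounded, so $0<v_j<\infty$.

To measure the remainder, let $\lambda_N$ be the least $\lambda\in[1,\infty]$ such that all the ratios
$$
\frac{h_m^*(s_m)}{h_m^*(u_m)},\qquad\frac{d_X(\mathbf s,\mathbf t)}{\sum_j c_j(\mathbf u)\|\mathbf s^j-\mathbf t^j\|^{\alpha_j}}
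$$
lie in $[1/\lambda,\lambda]$ whenever $\mathbf s,\mathbf t,\mathbf u$ belong to one stratum and $\mathbf s\ne\mathbf t$. Assertion (3) below is Theorem 1 of [AS].

**Theorem 1.** *If $X\in\mathcal B^{\boldsymbol\alpha}_{\mathbf l}(\mathcal D,c(\cdot))$ and $T_N$ is $cRS(h,\pi,\mathbf l)$, then*
$$
e_N^2\sim\frac1N\sum_{j=1}^k\frac{v_j}{n_j^{\alpha_j}}\quad\text{as }N\to\infty. \tag{3}
$$
*More precisely, $\lambda_N\to1$ and*
$$
\lambda_N^{-(d+3)}A_N\le e_N^2\le\lambda_N^{d+3}A_N. \tag{4}
$$

The densities need not be continuous or bounded away from zero for (3) to hold. It is enough that its right-hand side be finite.

**Theorem 2.** *Let $X\in\mathcal B^{\boldsymbol\alpha}_{\mathbf l}(\mathcal D,c(\cdot))$, and let the grids be generated by measurable, almost everywhere positive densities $h_1,\dots,h_k$. If $v_1,\dots,v_k$ are finite, then (3) holds.*

### 2.1 Point singularity at the origin

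Now let $k=1$, so that there is one density $h$ and each axis has $n=N^{1/d}$ intervals. Let $0<\beta<\alpha<2$, and let $c$ and $V$ be positive and continuous on $\mathcal D\setminus\{\mathbf 0\}$. We assume that

(i) $d_X(\mathbf s,\mathbf t)\le M\|\mathbf s-\mathbf t\|^\beta$ on $\mathcal D$ for a constant $M$;

(ii) on each closed hyperrectangle $\mathcal A\subset\mathcal D\setminus\{\mathbf 0\}$, relation (1) holds and $d_X(\mathbf s,\mathbf t)\le(\max_{\mathcal A}V)\|\mathbf s-\mathbf t\|^\alpha$.

The density $h$ is continuous on $(0,1]$ with $\inf h>0$, and may be unbounded. Let $H$ be its distribution function, $G:=H^{-1}$, and $g:=G'=1/(h\circ G)$. On vectors, $H$ and $G$ act coordinatewise.

Following [AS], a positive function $f$ satisfies the *shifting condition* if, for some $C,\delta>0$, we have $f(\mathbf x)\le Cf(\mathbf y)$ for all $\mathbf x,\mathbf y\in[0,\delta]^d\setminus\{\mathbf 0\}$ whose norms agree within a factor $\sqrt{3+d}$.

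**Theorem 3.** *Assume (i) and (ii). Let $R$ and $q$ satisfy the shifting condition, with $V\circ G\le R$ on $\mathcal D\setminus\{\mathbf 0\}$ and $\max_m g(x_m)\le q(\mathbf x)$ on $(0,1]^d$. Suppose that $F:=(Rq^{d+\alpha})\circ H$ is integrable over $\mathcal D$ and that*
$$
G(s)=\mathrm o\big(s^{(d+\alpha)/(2d+\beta)}\big)\quad\text{as }s\to0. \tag{5}
$$
*Then $N^{1+\alpha/d}e_N^2\to v_1<\infty$ as $N\to\infty$.*

**Remark 1.** This statement contains both singularity theorems of [AS]. Their Theorem 4 is covered by the case $d=1$. In their Theorem 3, $h$ is positive and continuous on $[0,1]$ and $\beta>\alpha-d$. One then takes $q$ constant, and (5) follows from $G(s)=\mathrm O(s)$.

## 3 Examples

In the following cases the MSE is explicit, so no numerical integration is required.

**Example 1.** A fractional Brownian field has $d_X(\mathbf s,\mathbf t)=\sum_j\|\mathbf s^j-\mathbf t^j\|^{\alpha_j}$. For uniform densities $\lambda_N=1$, and (4) shows that (3) is an equality for every $N$.

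**Example 2.** Let $d=1$ and $h\equiv1$, and let $X$ have mean zero and covariance $e^{-|s-t|}$. Then $\alpha=1$, $c\equiv2$ and $A_N=1/(3N^2)$. With $x=1/N$, we have $e_N^2=N\big(x^2-2(x-1+e^{-x})\big)$, whence
$$
\frac{e_N^2}{A_N}=1-\frac1{4N}+\mathrm O(N^{-2}),\qquad\lambda_N=\frac{x}{1-e^{-x}}=1+\frac1{2N}+\mathrm O(N^{-2}).
$$
Here (4) gives the true order of the remainder.

**Example 3.** Let $X$ be Brownian motion and $h(t)=(1+p)t^p$, $p>0$. This density vanishes at the origin, so Theorem 1 does not apply. For $p<1/2$, Theorem 2 gives
$$
N^2e_N^2\to\frac1{6(1+p)^2(1-2p)} .
$$
For $p>1/2$ we have $v_1=\infty$. The first stratum alone then contributes $N^{-3/(1+p)}/6$, and the rate $N^{-2}$ is lost.

## 4 Proofs

*Proof of Theorem 1.* Let $\boldsymbol\tau,\boldsymbol\xi,\boldsymbol\xi'$ be independent and uniform on $\mathcal D$. Let $S=\mathbf a+\mathbf r*\mathcal D$ be the almost surely unique stratum containing $\boldsymbol\tau$, with edge lengths $r_1,\dots,r_d$, and put
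$$
\boldsymbol\eta:=\mathbf a+\mathbf r*\boldsymbol\xi,\qquad\boldsymbol\eta':=\mathbf a+\mathbf r*\boldsymbol\xi'.
$$
Then $P(S=\mathcal D_i)=|\mathcal D_i|$, and given $S$, the points $\boldsymbol\eta,\boldsymbol\eta'$ are independent and uniform in $S$.

For a fixed path of $X$, the quadrature has mean $I(X)$ and independent summands. The variance of a summand is half the mean squared difference of two independent copies of it. Adding these variances and averaging over the paths, we get
$$
e_N^2=\frac12\sum_{i=1}^N|\mathcal D_i|^2\,\mathrm E\big[d_X(\boldsymbol\eta,\boldsymbol\eta')\mid S=\mathcal D_i\big]=\mathrm E Z_N,\qquad Z_N:=\tfrac12|S|\,d_X(\boldsymbol\eta,\boldsymbol\eta'). \tag{6}
$$

The $m$-th edge of $S$ contains $\tau_m$, and the integral of $h_m^*$ over it is $1/n_m^*$. Also, $\boldsymbol\eta-\boldsymbol\eta'=\mathbf r*(\boldsymbol\xi-\boldsymbol\xi')$. By the definition of $\lambda_N$, the members of each pair
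$$
r_m\ \text{ and }\ \frac1{n_m^*h_m^*(\tau_m)},\qquad\quad d_X(\boldsymbol\eta,\boldsymbol\eta')\ \text{ and }\ \sum_{j=1}^k c_j(\boldsymbol\tau)\|\mathbf r^j*(\boldsymbol\xi-\boldsymbol\xi')^j\|^{\alpha_j} \tag{7}
$$
therefore agree within a factor $\lambda_N$. Since $|S|=r_1\cdots r_d$, $\prod_m n_m^*=N$ and $\alpha_j<2$, the variable $Z_N$ agrees within a factor $\lambda_N^d\cdot\lambda_N\cdot\lambda_N^2$ with
$$
Y_N:=\frac1{2N}\prod_{m=1}^d h_m^*(\tau_m)^{-1}\sum_{j=1}^k\frac{c_j(\boldsymbol\tau)}{n_j^{\alpha_j}}\,\|D_j(\boldsymbol\tau^j)*(\boldsymbol\xi-\boldsymbol\xi')^j\|^{\alpha_j}.
$$
Definition (2) says precisely that $\mathrm EY_N=A_N$. Taking expectations proves (4).

Finally, every edge in direction $m$ has length at most $1/(n_m^*\min h_m^*)\to0$. As $\log h_m^*$ and $\log c_j$ are uniformly continuous, the ratio of two values of $h_m^*$, or of $c_j$, in one stratum tends to $1$ uniformly. Together with (1), this gives $\lambda_N\to1$, and (3) follows. ∎

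The remaining proofs keep this notation. Identity (6) used no regularity of the densities and remains valid.

*Proof of Theorem 2.* The distribution function of each $h_j$ is continuous and strictly increasing, so its inverse is uniformly continuous. Hence the largest diameter of a stratum still tends to zero, and the second pair in (7) still agrees within a nonrandom factor tending to $1$.

Put $\mathbf w:=(h_1^*(\tau_1),\dots,h_d^*(\tau_d))$ and $\mathbf w_N:=\mathrm E[\mathbf w\mid S]$. The $m$-th coordinate of $\mathbf w_N$ is the average of $h_m^*$ over the $m$-th edge of $S$, that is, $1/(n_m^*r_m)$. For $\mathbf y\in(0,\infty)^d$, let
$$
\Phi_j(\mathbf y):=b_{\alpha_j,l_j}(1/\mathbf y^j)\prod_{m=1}^d y_m^{-1},
$$
where the reciprocal is taken coordinatewise. Then (6) and (2) give
$$
e_N^2\sim\frac1N\sum_{j=1}^k n_j^{-\alpha_j}\,\mathrm E\big[c_j(\boldsymbol\tau)\Phi_j(\mathbf w_N)\big],\qquad v_j=\mathrm E\big[c_j(\boldsymbol\tau)\Phi_j(\mathbf w)\big].
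$$

The function $\Phi_j$ is an average of functions of the form $(\sum_m z_m^2y_m^{-2})^{\alpha_j/2}\prod_m y_m^{-1}$. These are log-convex in $\mathbf y$, because sums, products and positive powers preserve log-convexity. Thus $\Phi_j$ is convex and continuous.

By the Lebesgue differentiation theorem, $\Phi_j(\mathbf w_N)\to\Phi_j(\mathbf w)$ almost surely. By Jensen's inequality,
$$
0\le\Phi_j(\mathbf w_N)\le\mathrm E[\Phi_j(\mathbf w)\mid S].
$$
The variable $\Phi_j(\mathbf w)$ is integrable, since $v_j<\infty$ and $\min c_j>0$. Its conditional expectations are therefore uniformly integrable. As $c_j$ is bounded, $\mathrm E[c_j(\boldsymbol\tau)\Phi_j(\mathbf w_N)]\to v_j>0$ for each $j$, which yields (3). ∎

*Proof of Theorem 3.* Let $S_0:=[0,G(1/n)]^d$ be the stratum at the origin. By (i) and (5),
$$
n^{d+\alpha}\,\mathrm E\big[Z_N\mathbf 1_{\{S=S_0\}}\big]\le Md^{\beta/2}\,n^{d+\alpha}G(1/n)^{2d+\beta}\to0 .
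$$
In view of (6), it remains to show that $W_N:=n^{d+\alpha}Z_N\mathbf 1_{\{S\ne S_0\}}$ has mean tending to $v_1<\infty$.

The variable $Y:=n^{d+\alpha}Y_N$ does not depend on $N$ and has mean $v_1$. Almost surely, $S$ shrinks to $\boldsymbol\tau$ and eventually lies in $[\varepsilon,1]^d$, where $\varepsilon:=\min_m\tau_m/2>0$. On that cube, (1) holds and $c,h$ are positive and continuous, so the comparisons (7) hold with a factor tending to $1$. Hence $W_N\to Y$ almost surely.

We now find an integrable majorant. If $S\ne S_0$, then (ii) gives
$$
W_N\le d^{\alpha/2}\,\big(\max_SV\big)\,\big(\max_m nr_m\big)^{d+\alpha},
$$
where $nr_m$ is the average of $g$ over the $m$-th edge of $H(S)$. Moreover, $H(S)=(\mathbf z+\mathcal D)/n$ for a nonzero vector $\mathbf z$ of nonnegative integers. Since $\sum_m(z_m+1)^2\le(3+d)\|\mathbf z\|^2$, the norms of any two points of $H(S)$ agree within a factor $\sqrt{3+d}$.

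Choose $\delta$ for which both $R$ and $q$ satisfy the shifting condition, and let $n\ge2/\delta$. If $H(S)\subset[0,\delta]^d$, that condition bounds $W_N$ by a constant times $F(\boldsymbol\tau)$. Otherwise, $H(S)$ lies in the compact set $\mathcal D\setminus[0,\delta/2)^d$, on which $V\circ G$ is bounded. Since $g$ is bounded too, $W_N$ is then at most a constant.

In both cases $W_N\le C'(1+F(\boldsymbol\tau))$, with $C'$ independent of $N$. Dominated convergence gives $\mathrm EW_N\to\mathrm EY=v_1<\infty$. ∎

## References

Abramowicz, K., Seleznjev, O. (2011a). Multivariate piecewise linear interpolation of a random field. arXiv:1102.1871.

Abramowicz, K., Seleznjev, O. (2011b). Stratified Monte Carlo quadrature for continuous random fields. arXiv:1104.4920.

Barabesi, L., Franceschi, S., Marcheselli, M. (2012). Properties of design-based estimation under stratified spatial sampling with application to canopy coverage estimation. *Ann. Appl. Stat.* 6, 210–228.

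Berman, S. M. (1974). Sojourns and extremes of Gaussian processes. *Ann. Probab.* 2, 999–1026.

Étoré, P., Fort, G., Jourdain, B., Moulines, E. (2008). On adaptive stratification. arXiv:0809.1135.

Haber, S. (1966). A modified Monte-Carlo quadrature. *Math. Comp.* 20, 361–368.

He, Z., Zhu, L. (2017). Asymptotic normality of extensible grid sampling. arXiv:1705.03181.

Na, S., Neuhoff, D. L. (1995). Bennett's integral for vector quantizers. *IEEE Trans. Inform. Theory* 41, 886–900.

Sacks, J., Ylvisaker, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.* 37, 66–89.

Schoenfelder, C., Cambanis, S. (1982). Random designs for estimating integrals of stochastic processes. *Ann. Statist.* 10, 526–538.
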